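\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newenvironment{psketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\newcommand{\bb}{\mathbf b}
\newcommand{\qq}{\mathbf q}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\uu}{\mathbf u}
\newcommand{\xx}{\mathbf x}
\newcommand{\dd}{\mathbf d}
\newcommand{\MM}{\mathscr M}
\newcommand{\nrm}[1]{\lVert #1\rVert_1}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Budgets, Queues, and Equilibria:\\ Socially Optimal Advertising Contests for Unequal Budgets}
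\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ firms that advertise on a social network, where a contest success function (CSF) divides the attention created at each consumer. Mandal and Nath designed a contest whose unique equilibrium maximizes $p$-mean welfare for all $p\le1$. It needs equal budgets, attention that is a power of total spending, a charge with rebates, and a spending floor, and they left unequal budgets open. We remove all four requirements. For arbitrary budgets and any increasing, strictly concave, differentiable attention functions, we construct a \emph{Tranche CSF} under which exact best responses reach the unique equilibrium in at most $2m$ rounds. This equilibrium maximizes every $p$-mean with $p\le 1$, over all spending profiles and over all CSFs that give no group of firms more attention than it would create alone. The construction uses the network centralities and the budgets, and no firm gains by unilaterally misreporting its budget. It treats firms asymmetrically, which we show is unavoidable for local, rivalrous CSFs that distribute all attention. For equal budgets, a symmetric variant gives the same welfare guarantee and geometric convergence without using the network or the budgets. Finally, we give an anonymous, non-local CSF that uses the centralities but not the budgets, and has Price of Anarchy one for every budget vector and every $p\le1$.
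\end{abstract}

\section{Introduction}

The advertisers on an online platform differ greatly in size. A start-up and an incumbent may pursue the same users, and both benefit when those users pass the message on to their contacts. Spending on a user creates attention with diminishing returns, and the platform decides how that attention is divided. Its rule, the \emph{contest success function} (CSF), determines both how much money is wasted and how much surplus the smaller firms keep.

Mandal and Nath \cite[Theorem 4]{MN} showed that a platform can be efficient and equitable at once when all budgets are equal. Their Power RCSF releases attention $\kappa B^\eta$ at a consumer who attracts total spending $B$, and divides it in proportion to spending. With a budget-balanced charge and a participation floor, gradient play converges to a unique equilibrium, which maximizes $p$-mean welfare for every $p\le1$. The step from $p=1$ to all $p$ relies on all firms having the same utility. With unequal budgets this argument is unavailable, and they leave that case open \cite[Remark 5]{MN}. We ask:
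\begin{quote}
\emph{when budgets differ, can the division of attention alone lead firms to an equilibrium that is optimal for every $p$-mean?}
\end{quote}
It can. The platform should serve spending through a queue, and reserve early places in the queue for the smaller firms.

\subsection{Our Contributions}

We allow arbitrary budgets and an increasing, strictly concave, differentiable attention function at each consumer. We first identify a utility vector $\uu^\star$ that bounds every $p$-mean under every \emph{admissible} CSF, that is, one that distributes all attention and gives no group more than it would create alone (Proposition~\ref{prop:criterion}). We then show that unequal budgets defeat the design of \cite{MN}, as well as every admissible CSF that is local, rivalrous and anonymous (Example~\ref{ex}, Theorem~\ref{thm:impossible}).

Our main result, Theorem~\ref{thm:main}, gives up anonymity. Under the Tranche CSF, with no charge and no floor, the unique equilibrium has utilities $\uu^\star$, and best responses reach it exactly in $2m$ rounds. Each firm can also secure its equilibrium utility against arbitrary behavior of its rivals.

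The Tranche CSF is computed from the centralities and the budgets, whereas the sharing rule and charge of \cite{MN} do not use the network. Three further results reduce what the platform must know. Budgets can be self-reported (Proposition~\ref{prop:report}). With equal budgets, as in \cite{MN}, neither network nor budgets are needed (Theorem~\ref{thm:serial}). A single anonymous, non-local CSF makes every equilibrium optimal for every budget vector (Theorem~\ref{thm:egal}). Table~\ref{tab} collects the guarantees.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llllll@{}}
\toprule
\textbf{Design} & \textbf{Budgets} & \textbf{Data used} & \textbf{Equilibrium} & \textbf{Optimal for} & \textbf{Dynamics}\\
\midrule
Design of \cite{MN} & equal & for floor and step & unique & all $p\le1$ & gradient, geometric\\
Tranche (Thm.~\ref{thm:main}) & any & network, budgets & unique & all $p\le1$ & exact in $2m$ rounds\\
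Serial (Thm.~\ref{thm:serial}a) & equal & none & unique & all $p\le1$ & rate $1-1/m$\\
Serial (Thm.~\ref{thm:serial}b) & any & none & exists & $p=1$ & not studied\\
Egalitarian (Thm.~\ref{thm:egal}) & any & network & unique utilities & all $p\le1$ & cyclic, no rate\\
\bottomrule
\end{tabular}
\caption{Guarantees of each design. Only the first needs a power attention function, a charge and a floor. ``Data used'' means data other than the attention functions and the number of firms.}
\label{tab}
\end{table}

\section{Related Work}

We build on work in three areas: contests on networks, the sharing of a common technology, and egalitarian allocation.

\paragraph{Budget allocation and proportional contests.}
The model is that of \cite{MN}, which extends \cite{BOY}. For players who split hard budgets across projects, Bachrach, Syrgkanis and Vojnovi\'c \cite{BSV} show that proportional sharing attains half of the optimal value, and $0.94$ of it when all values are powers with a common exponent. Sonin, Gaitsgori and Malinovsky \cite{SGM} allow unequal resources in a ratio-form contest, and prove uniqueness of equilibrium and linear convergence of a projected gradient method. These results concern given rules and do not yield exact optimality.

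\paragraph{Serial and fixed-path sharing.}
Serial sharing is due to Moulin and Shenker \cite{MS}, who proved it dominance solvable for one technology. At each consumer, our queue CSFs are fixed-path methods, the generalization of serial sharing studied by Friedman \cite{Fr02,Fr04} and Leroux \cite{Le}. The sharing formula and the idea of induction along the path come from this literature. A fixed priority order is also known to minimize total cost in series-parallel networks with convex costs \cite{CGLS}. Our contribution is to choose the paths, and synchronize them across consumers linked by budget constraints, so that the equilibrium is optimal for all $p$ together.

\paragraph{Egalitarian allocation.}
The vector $\uu^\star$ is an instance of the lexicographically optimal base of Fujishige \cite{Fu80} and the egalitarian solution of Dutta and Ray \cite{DR}; see also \cite{BF}. Proposition~\ref{prop:criterion} adapts their Lorenz dominance property. Egalitarian rules are known to elicit truthful reports in rationing \cite{BIMS}. Ray and Ueda \cite{RU} show that more egalitarian ex post sharing reduces inefficiency in joint production, which is the idea behind Theorem~\ref{thm:egal}. The sliding window in Lemma~\ref{lem:tranches} is modeled on preemptive scheduling for uniform machines \cite{GS}.

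\section{Preliminaries}\label{sec:model}

\subsection{The Awareness-Competition Game}

There are firms $\MM=\{1,\dots,m\}$, $m\ge2$, with budgets $0<C_1\le\dots\le C_m$, and $n$ consumers. Firm $s$ chooses $\bb_s\in\mathbb R^n_{\ge0}$ with $\nrm{\bb_s}\le C_s$. For quantities indexed by firms we write $x(S)=\sum_{s\in S}x_s$. We put $\bar C=C(\MM)$, $b_i(S)=\sum_{s\in S}b_{s,i}$ and $B_i=b_i(\MM)$. Inequalities between vectors are coordinatewise.

A CSF gives firm $s$ a share $h_{s,i}(\bb)\ge0$ of consumer $i$'s attention. Once awareness has spread through the network, the utility of firm $s$ is \cite{MN}
\[
u_s(\bb)=\sum_i M_i\,h_{s,i}(\bb)-\sum_i b_{s,i},\qquad M_i=(1-\alpha)\bigl[\mathbf 1^\top(I-\alpha\mathscr E)^{-1}\bigr]_i ,
\]
where $\mathscr E$ is the row-stochastic influence matrix and $\alpha\in(0,1)$. We use only that the centralities $M_i$ are positive.

Total spending $x$ at consumer $i$ creates attention $f_i(x)$. \emph{Throughout}, $f_i$ is continuous, increasing and strictly concave on $[0,\infty)$ and differentiable on $(0,\infty)$, with $f_i(0)=0$ and $f_i(\bar C)\le1$. We allow $f_i'(0)=\infty$. We assume $M_if_i'(0)>1$ for some $i$, since otherwise no advertising is worth its cost. The case in \cite[Theorem 4]{MN} is $f_i(x)=\kappa x^\eta$ with $\eta\in(0,1)$.

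\subsection{Design Desiderata}

\begin{definition}[Properties of a CSF]
A CSF is \emph{admissible} if, for all $\bb$ and $i$,
\begin{equation}\label{eq:adm}
\sum_{s\in S}h_{s,i}(\bb)\le f_i\bigl(b_i(S)\bigr)\quad\text{for all }S\subseteq\MM,\text{ with equality for }S=\MM .
\end{equation}
It is \emph{local} if $h_{s,i}$ depends only on spending at $i$, and \emph{rivalrous} if $h_{s,i}$ is non-increasing in the spending of other firms. It is \emph{anonymous} if permuting the firms' allocations permutes their shares in the same way.
\end{definition}

A rivalrous CSF with $\sum_sh_{s,i}=f_i(B_i)$ is admissible, as one sees by setting the spending outside $S$ to zero. In particular, the scaled ratio CSFs $f_i(B_i)\,b_{s,i}/B_i$ of \cite{MN} have all four properties.

For $\xx\ge\mathbf 0$ and $p\in[-\infty,1]$, the \emph{$p$-mean welfare} is $W_p(\xx)=(\frac1m\sum_sx_s^p)^{1/p}$. It is read as the geometric mean for $p=0$, as the minimum for $p=-\infty$, and as zero if $p\le0$ and some $x_s=0$. As in \cite{MN}, welfare is maximized over profiles with non-negative utilities. Nash equilibria (NE) are pure. The \emph{Price of Anarchy} (PoA) is the maximum of $W_p$ divided by its least value at an NE.

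\begin{definition}[Best-response dynamics, BRD]
In each period an arbitrary set of firms simultaneously switch to exact best responses to the current profile. A \emph{round} is a block of consecutive periods in which every firm revises at least once.
\end{definition}

This covers simultaneous and sequential updating. The dynamics analyzed in \cite{MN} take projected gradient steps instead; see Remark~\ref{rem:compare}.

\section{The Welfare Benchmark}\label{sec:bench}

Write $F_i(x)=M_if_i(x)-x$ for the surplus at consumer $i$, and $F(\mathbf X)=\sum_iF_i(X_i)$. A planner with budget $z$ obtains
\[
V(z)=\max\{F(\mathbf X):\ \mathbf X\ge\mathbf 0,\ \nrm{\mathbf X}\le z\}.
\]
Let $\QQ(z)$ be the unique maximizer, and let $Z=\nrm{\QQ(\bar C)}$. We record the standard properties of this problem (proof in Appendix~\ref{app:bench}).

\begin{lemma}[The planner's path]\label{lem:water}\leavevmode
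\begin{enumerate}
\item[(i)] $V$ is continuous, concave and non-decreasing, with $V(0)=0$ and $V(z)>0$ for $z>0$.
\item[(ii)] For each $z>0$ there is $\lambda(z)\ge0$, equal to zero if $\nrm{\QQ(z)}<z$, such that $F_i'(x)>\lambda(z)$ for $0<x<Q_i(z)$ and $F_i'(x)<\lambda(z)$ for $x>Q_i(z)$.
\item[(iii)] On $[0,\bar C]$, each $Q_i$ is non-decreasing and $\nrm{\QQ(z)}=\min\{z,Z\}$.
\item[(iv)] Let $z>0$, $\mathbf X\ge\mathbf 0$, $\nrm{\mathbf X}\le z$ and $\mu=\max\{0,\max_iF_i'(X_i)\}$. Suppose that $\mu>0$ implies $\nrm{\mathbf X}=z$, and that $X_i>0$ implies $F_i'(X_i)=\mu$. Then $\mathbf X=\QQ(z)$.
\end{enumerate}
\end{lemma}

Call $\xx\in\mathbb R^m$ \emph{feasible} if $x(S)\le V(C(S))$ for all $S\subseteq\MM$. Every utility vector under an admissible CSF is feasible, because \eqref{eq:adm} gives
\begin{equation}\label{eq:feasible}
\sum_{s\in S}u_s(\bb)\le F(\bb(S))\le V(C(S)).
\end{equation}
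Call $\xx$ \emph{saturated} if $x(S)=V(C(S))$ for each of its \emph{lower level sets} $S=\{s:x_s\le t\}$.

\begin{proposition}[Criterion for optimality for all $p$]\label{prop:criterion}
A saturated vector $\xx$ is strictly positive, and $W_p(\mathbf y)\le W_p(\xx)$ for every feasible $\mathbf y\ge\mathbf 0$ and every $p\in[-\infty,1]$. At most one vector is both feasible and saturated.
\end{proposition}

\begin{psketch}
The gradient of welfare at $\xx$ is a non-negative combination of the indicators of its lower level sets, whose constraints are tight. See Appendix~\ref{app:bench}.
\end{psketch}

\begin{definition}[Benchmark]
Let $A_k=V(C_1+\dots+C_k)$ for $k=0,\dots,m$, and let $U$ be the greatest convex sequence with $U\le A$. The \emph{benchmark} $\uu^\star$ is given by $u^\star_k=U_k-U_{k-1}$.
\end{definition}

The sequences $U$ and $A$ agree at $0$, at $m$, and wherever the slope of $U$ changes. Hence $\uu^\star$ is saturated. With equal budgets $A$ is concave, so $U$ is linear and $u^\star_s=V(\bar C)/m$, the utility attained in \cite{MN}. It remains to make $\uu^\star$ the outcome of competition.

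\section{First Attempt: Anonymous Local Contests}\label{sec:first}

\begin{example}[One small firm]\label{ex}
Take two firms with budgets $(1/50,\,3/4)$ and three consumers on a complete graph with equal weights, so that $M_i=1$. Let $f_i(x)=\sqrt x$. Then $W_1$ is maximized exactly when $B_i=1/4$ for all $i$, which forces $b_{2,i}\ge0.23$. Under the Power RCSF, firm 2 then has marginal return $2-4b_{2,i}\le1.08$. The charge of \cite{MN} makes its unit cost $3/2$, so it prefers to spend less. No utilitarian optimum is an equilibrium of that design.
\end{example}

The difficulty is not specific to proportional shares.

\begin{theorem}[Anonymous local contests cannot be optimal for all $p$]\label{thm:impossible}
In Example~\ref{ex}, let the CSF be admissible, local, rivalrous and anonymous, and let $p\le-5$. Then no profile maximizes both $W_1$ and $W_p$.
\end{theorem}

\begin{psketch}
At a utilitarian optimum the small firm is outspent everywhere, so it does no better than at a tie. It does better with two consumers to itself. See Appendix~\ref{app:first}.
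\end{psketch}

\section{Second Attempt: Queue CSFs}\label{sec:queue}

We keep locality and rivalry and drop anonymity. Each consumer has a queue whose places are reserved for particular firms, and a firm's spending fills its own places from the front. The platform skips empty places and credits each filled place with the attention it adds.

\begin{definition}[Queue CSF]
A \emph{schedule} consists of continuous, non-decreasing, unbounded functions $\gamma_{s,i}:[0,\infty)\to[0,\infty)$, each with finitely many linear pieces, such that $\sum_s\gamma_{s,i}(y)=y$. Put $y_{s,i}(x)=\min\{y:\gamma_{s,i}(y)\ge x\}$. The associated \emph{queue CSF} is
\begin{equation}\label{eq:queue}
h_{s,i}(\bb)=\int_0^{b_{s,i}}f_i'\bigl(\ell_{s,i}(x)\bigr)\,dx,\qquad
\ell_{s,i}(x)=x+\sum_{r\ne s}\min\bigl\{b_{r,i},\,\gamma_{r,i}(y_{s,i}(x))\bigr\}.
\end{equation}
\end{definition}

Here $\gamma_{s,i}(y)$ is the amount reserved for $s$ among the first $y$ units of the queue, and $\ell_{s,i}(x)$ is the total spending served up to the $x$th unit of firm $s$. The complete proofs for this section are in Appendix~\ref{app:queue}.

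\begin{lemma}\label{lem:basic}
Every queue CSF is admissible, local, rivalrous and continuous, and $h_{s,i}$ is strictly increasing and strictly concave in $b_{s,i}$. In particular, best responses exist and are unique.
\end{lemma}

\subsection{Quotas and Best Responses}

For $z\in[0,\bar C]$, define the \emph{quotas} $q_{s,i}(z)=\gamma_{s,i}(Q_i(z))$. They are non-decreasing in $z$ and satisfy $\sum_s\qq_s(z)=\QQ(z)$. Put $\bb^\star=\qq(\bar C)$, and call the schedule \emph{affordable} if $\nrm{\bb^\star_s}\le C_s$ for all $s$.

\begin{lemma}[Best responses follow the quotas]\label{lem:br}
Fix a queue CSF, a firm $s$, a profile $\bb_{-s}$ and $z\in(0,\bar C]$. Let $\hat\bb$ be the best response of $s$, and let $d_i=\sum_{r\ne s}(q_{r,i}(z)-b_{r,i})^+$ be the rivals' shortfall at $i$.
\begin{enumerate}
\item[(i)] If $\nrm{\qq_s(z)}+\nrm{\dd}\le C_s$, then $\hat\bb\ge\qq_s(z)$.
\item[(ii)] If the schedule is affordable and $z=\bar C$, then $\hat\bb\le\bb^\star_s+\dd$.
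\item[(iii)] If the schedule is affordable, then $u_s(\bb^\star_s,\bb_{-s})\ge u_s(\bb^\star)$.
\end{enumerate}
\end{lemma}

\begin{psketch}
Below its quota a firm's marginal utility exceeds $\lambda(z)$. Beyond its quota plus the shortfall it is less than $\lambda(z)$. The threshold is the same at all consumers, so an exchange argument gives (i) and (ii). For (iii), spending above a quota is queued behind all quotas.
\end{psketch}

\subsection{Choosing the Schedule}

We cut the planner's path into a few intervals and give each to one firm.

\begin{lemma}[Tranches]\label{lem:tranches}
There are points $0=z_0<\dots<z_K=\bar C$ with $K\le2m-1$, and owners $o(1),\dots,o(K)\in\MM$, such that for every firm $s$,
\[
\sum_{k:\,o(k)=s}(z_k-z_{k-1})=C_s,\qquad \sum_{k:\,o(k)=s}\bigl(V(z_k)-V(z_{k-1})\bigr)=u^\star_s .
\]
\end{lemma}

\begin{psketch}
Treat each linear piece of $U$ separately. Slide a window as long as the smallest budget until it carries the required surplus, cut it out, and recurse.
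\end{psketch}

\begin{definition}[Tranche CSF]
Fix tranches as in Lemma~\ref{lem:tranches}. The \emph{Tranche CSF} is the queue CSF with the following schedule. On $[Q_i(z_{k-1}),Q_i(z_k)]$, the function $\gamma_{o(k),i}$ has slope $1$ and the others have slope $0$. Beyond $Q_i(\bar C)$, all have slope $1/m$.
\end{definition}

In Example~\ref{ex}, the first $1/150$ of each queue is reserved for the small firm, and $\uu^\star\approx(0.225,\,0.525)$.

\section{Finite Convergence and Welfare Optimality}\label{sec:main}

\begin{theorem}[Welfare-optimal NE for arbitrary budgets]\label{thm:main}
For any network, any positive budgets and any attention functions as in Section~\ref{sec:model}, the following hold under the Tranche CSF, with no charge and no floor.
\begin{enumerate}
\item[(a)] \emph{Convergence.} From every initial profile, BRD reach $\bb^\star$ within $2m$ rounds and stay there.
\item[(b)] \emph{Uniqueness.} The profile $\bb^\star$ is the unique NE, and $\uu(\bb^\star)=\uu^\star$.
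\item[(c)] \emph{Welfare optimality.} The vector $\uu^\star$ is strictly positive. If $\mathbf y\ge\mathbf 0$ is the utility vector of any profile under any admissible CSF, then $W_p(\mathbf y)\le W_p(\uu^\star)$ for every $p\in[-\infty,1]$.
\item[(d)] \emph{Robustness.} By playing $\bb^\star_s$, firm $s$ obtains at least $u^\star_s$ whatever its rivals do. No coalition can raise its total utility by deviating from $\bb^\star$, and every coarse correlated equilibrium has expected utilities $\uu^\star$.
\end{enumerate}
\end{theorem}

\begin{proof}
The schedule is affordable, since Lemmas~\ref{lem:water}(iii) and~\ref{lem:tranches} give
\[
\nrm{\bb^\star_s}=\sum_{k:\,o(k)=s}\bigl(\min\{z_k,Z\}-\min\{z_{k-1},Z\}\bigr)\le C_s .
\]
Hence Lemma~\ref{lem:br}(i) applies at every $z$ at which the rivals' shortfall is zero.

\textbf{(a)} Let $P_k$ be the property $\bb\ge\qq(z_k)$; note that $P_0$ always holds. If $P_k$ holds, every revising firm faces zero shortfall at $z_k$, so $P_k$ holds in all later periods.

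Suppose $P_{k-1}$ holds. For $r\ne o(k)$ we have $\qq_r(z_k)=\qq_r(z_{k-1})$, so these firms already meet their quotas at $z_k$ and continue to do so. When $o(k)$ next revises, it faces zero shortfall at $z_k$ and chooses at least $\qq_{o(k)}(z_k)$. Thus $P_k$ holds after one more round.

After $K$ rounds, $\bb\ge\bb^\star$ holds permanently. From then on, Lemma~\ref{lem:br}(i) and (ii) with $\dd=\mathbf 0$ show that each revising firm $s$ chooses exactly $\bb_s^\star$. So $K+1\le2m$ rounds suffice.

\textbf{(b)} The last step shows that $\bb^\star$ is an NE. Best responses are unique, so BRD started at any NE never move. By (a), that NE is $\bb^\star$.

At $\bb^\star$, we have $\ell_{s,i}(x)=y_{s,i}(x)$ for $0<x\le b^\star_{s,i}$, because all earlier places are filled. So \eqref{eq:queue} gives $h_{s,i}(\bb^\star)=\sum_{k:\,o(k)=s}[f_i(Q_i(z_k))-f_i(Q_i(z_{k-1}))]$. Therefore
\[
u_s(\bb^\star)=\sum_{k:\,o(k)=s}\bigl[F(\QQ(z_k))-F(\QQ(z_{k-1}))\bigr]=\sum_{k:\,o(k)=s}\bigl[V(z_k)-V(z_{k-1})\bigr]=u_s^\star .
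\]

\textbf{(c)} The vector $\uu^\star$ is saturated and $\mathbf y$ is feasible by \eqref{eq:feasible}. Apply Proposition~\ref{prop:criterion}.

\textbf{(d)} The first claim is Lemma~\ref{lem:br}(iii). Total utility never exceeds $V(\bar C)=u^\star(\MM)$. If a coalition $S$ deviates, the other firms keep at least $u^\star(\MM\setminus S)$, which leaves at most $u^\star(S)$. In a coarse correlated equilibrium no firm gains in expectation by switching to a fixed strategy, so each firm expects at least $u^\star_s$. The bound on the total forces equality.
\end{proof}

\begin{corollary}
Under the Tranche CSF, $\mathrm{PoA}=1$ for all $p\in[-\infty,1]$.
\end{corollary}

\begin{remark}[Dynamics]\label{rem:compare}
The bound in \cite{MN} is $O((\widetilde L/\widetilde\lambda)^2\log(1/\epsilon))$ gradient steps for accuracy $\epsilon$, where $\widetilde L$ and $\widetilde\lambda$ are their smoothness and concavity constants. Their floor is less than $1/n$ of a budget, so $(\widetilde L/\widetilde\lambda)^2\ge m^2n^{4-2\eta}$. Our bound depends only on $m$. It counts exact best responses, and we make no claim about fixed-step gradient play. By (d), any no-regret learner earns at least $u_s^\star$ in long-run average.
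\end{remark}

\begin{remark}[Transfers]
Part (c) compares designs without money transfers. If budget-balanced transfers are allowed, pay firm $s$ the constant $V(\bar C)/m-u^\star_s$, which may be negative. Best responses do not change, and the maximum surplus is split equally. By the power mean inequality this is optimal for all $p\le1$ in that larger class too.
\end{remark}

\section{Designs That Need Less Information}\label{sec:info}

The complete proofs for this section are in Appendix~\ref{app:info}.

\subsection{Reported Budgets}

Let the platform ask each firm for a positive budget, cap its spending at that report, and build the Tranche CSF from the reports. A firm still cannot spend more than its true budget.

\begin{proposition}[No gain from misreporting]\label{prop:report}
Suppose that each rival of firm $s$ reports truthfully and then plays either its full quota or a best response to the realized profile. Then no report and allocation give $s$ more than $u^\star_s$, which it secures by reporting truthfully.
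\end{proposition}

\begin{psketch}
Under-reporting cannot raise the benchmark of $s$. Over-reporting cannot lower the guarantee of any firm in the lower level set of $s$, and that set is already saturated.
\end{psketch}

\subsection{No Knowledge of the Network or the Budgets}

The schedule $\gamma_{s,i}(y)=y/m$ gives the anonymous \emph{Serial CSF}
\[
h_{s,i}(\bb)=\int_0^{b_{s,i}}f_i'\Bigl(\sum_{r\in\MM}\min\{b_{r,i},x\}\Bigr)dx ,
\]
which is the rule of \cite{MS} applied at each consumer.

\begin{theorem}[The Serial CSF]\label{thm:serial}\leavevmode
\begin{enumerate}
\item[(a)] With equal budgets, parts (b)--(d) of Theorem~\ref{thm:main} hold for the Serial CSF, with the symmetric equilibrium $\bb^\star_s=\QQ(\bar C)/m$. After $k\ge1$ rounds of BRD from any profile, $\nrm{\bb_s-\bb^\star_s}\le2Z(1-1/m)^k$ for all $s$.
\item[(b)] With arbitrary budgets, an NE exists and every NE maximizes $W_1$.
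\end{enumerate}
\end{theorem}

\begin{psketch}
For (a), Lemma~\ref{lem:br}(i) lets all firms cover a fraction $1/m$ of the remaining path in each round. For (b), the largest spender at a consumer faces exactly the planner's marginal return.
\end{psketch}

\subsection{One Anonymous CSF for All Budgets}

Theorem~\ref{thm:impossible} can also be escaped by keeping anonymity and dropping locality and rivalry.

\begin{definition}[Egalitarian CSF]
Given $\bb$, consider the shares that satisfy \eqref{eq:adm} and minimize $\sum_su_s^2$. The \emph{Egalitarian CSF} selects the one of least Euclidean norm.
\end{definition}

The minimizers form a non-empty compact convex set, so the selection is unique. The CSF is admissible and anonymous. It uses the centralities, but neither budgets nor reports.

\begin{theorem}[The Egalitarian CSF]\label{thm:egal}
For every vector of positive budgets, the Egalitarian CSF has an NE, and every NE has utilities $\uu^\star$. Hence $\mathrm{PoA}=1$ for all $p\in[-\infty,1]$. If firms best-respond one at a time in a fixed cyclic order, then every limit point of play is an NE and utilities converge to $\uu^\star$.
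\end{theorem}

\begin{psketch}
A profitable deviation raises the sorted utility vector lexicographically. If a lower level set spends its joint budget inefficiently, an uncrossing argument finds a member who gains by correcting this.
\end{psketch}

\section{Conclusion}

Optimality for all $p$-means in the awareness-competition game does not require equal budgets, a power attention function, a charge or a floor. A queue with at most $2m-1$ tranches makes the best admissible utility vector the unique equilibrium outcome, and best responses reach it in $2m$ rounds.

Two questions remain. Both of our designs that are optimal for all $p$ under unequal budgets use the centralities, and we do not know whether this is necessary. Also, as in \cite{MN}, all firms value a given consumer equally, and firm-specific centralities would call for a different benchmark.

\appendix

\section{Appendix to Section~\ref{sec:bench}}\label{app:bench}

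\subsection{Proof of Lemma~\ref{lem:water}}

Part (i) follows from concavity of $F$, the maximum theorem, and $F_i'(0)>0$ for some $i$.

For $z>0$ Slater's condition holds. So there is a multiplier $\lambda(z)\ge0$, zero if the constraint is slack, such that $Q_i(z)$ maximizes $F_i(x)-\lambda(z)x$ over $x\ge0$. Strict concavity gives (ii).

If $Z\le z\le\bar C$, then $\QQ(\bar C)$ is affordable with budget $z$, so $\QQ(z)=\QQ(\bar C)$. If $z<Z$ and the constraint were slack, $\QQ(z)$ would be the unconstrained maximizer. It would then equal $\QQ(\bar C)$, whose norm exceeds $z$. Thus $\nrm{\QQ(z)}=\min\{z,Z\}$. The maximizer of $F_i(x)-\lambda x$ is non-increasing in $\lambda$, so any two vectors $\QQ(z)$ are comparable, and their norms determine the direction. This proves (iii).

In (iv), $\mu$ is finite, because $\mu>0$ forces some $X_i>0$. The hypotheses are then the KKT conditions with multiplier $\mu$, which suffice by concavity. \qed

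\subsection{Proof of Proposition~\ref{prop:criterion}}

Let $t_1<\dots<t_k$ be the values taken by $\xx$, and let $S_j=\{s:x_s\le t_j\}$. Then $t_1=V(C(S_1))/|S_1|>0$. Also $\min_sy_s\le y(S_1)/|S_1|\le t_1$, which settles $p=-\infty$.

For finite $p$, let $\phi(t)=t^p/p$, or $\phi(t)=\log t$ if $p=0$. Then $W_p$ is an increasing function of $\sum_s\phi(y_s)$. If $p\le0$ we may assume $\mathbf y$ is strictly positive, since otherwise $W_p(\mathbf y)=0$. Put $a_j=\phi'(t_j)$ and $a_{k+1}=0$, so that $a_j\ge a_{j+1}$. Concavity and summation by parts give
\[
\sum_s\bigl(\phi(y_s)-\phi(x_s)\bigr)\le\sum_s\phi'(x_s)(y_s-x_s)=\sum_{j=1}^k(a_j-a_{j+1})\bigl(y(S_j)-x(S_j)\bigr)\le0 .
\]
For $p=0$ the first inequality is strict unless $\mathbf y=\xx$. Applying this in both directions shows that two feasible saturated vectors coincide. \qed

\section{Appendix to Section~\ref{sec:first}}\label{app:first}

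\subsection{Proof of Theorem~\ref{thm:impossible}}

At a maximizer of $W_1$ we have $B_i=1/4$, so $b_{1,i}<b_{2,i}$ for all $i$. Lowering $b_{2,i}$ to $b_{1,i}$ cannot decrease $h_{1,i}$. At that tie, locality and anonymity split the attention equally. Hence $h_{1,i}\le\frac12\sqrt{2b_{1,i}}$. With $x=\nrm{\bb_1}\le1/50$, the Cauchy--Schwarz inequality gives
\[
u_1\le\sqrt{3x/2}-x\le\sqrt{0.03}-0.02<0.154 .
\]
Therefore $W_p\le W_{-5}\le2^{1/5}u_1<0.178$.

Now take $\bb_1=(0.01,0.01,0)$ and $\bb_2=(0,0,0.25)$. By \eqref{eq:adm}, a sole spender receives all the attention at a consumer. The utilities are $(0.18,0.25)$, so $W_p\ge0.18$. \qed

\section{Appendix to Section~\ref{sec:queue}}\label{app:queue}

\subsection{Proof of Lemma~\ref{lem:basic}}

Since $\ell_{s,i}(x)\ge x$, the integrand in \eqref{eq:queue} lies in $(0,f_i'(x)]$. So the integral is finite and strictly increasing in $b_{s,i}$, and it is continuous in $\bb$ by dominated convergence. The function $\ell_{s,i}$ does not involve $\bb_s$ and is strictly increasing in $x$, which gives strict concavity. It depends only on the rivals' spending at $i$ and is non-decreasing in it, which gives locality and rivalry.

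For admissibility it remains to sum the shares. Put $G_s(y)=\min\{b_{s,i},\gamma_{s,i}(y)\}$ and $G=\sum_sG_s$. The function $G$ is continuous, piecewise linear, and rises from $0$ to $B_i$. Inside a piece on which $G_s$ increases, the substitution $x=G_s(y)$ gives $y_{s,i}(x)=y$ and $\ell_{s,i}(x)=G(y)$. Hence
\[
\sum_sh_{s,i}(\bb)=\sum_s\int f_i'(G)\,dG_s=\int f_i'(G)\,dG=f_i(B_i).
\]
A rivalrous CSF with this total is admissible. \qed

\subsection{Proof of Lemma~\ref{lem:br}}

Write $q_{r,i}=q_{r,i}(z)$, $\lambda=\lambda(z)$ and $\varphi_i(x)=F_i'(\ell_{s,i}(x))$, so that $u_s=\sum_i\int_0^{b_{s,i}}\varphi_i(x)\,dx$.

If $0<x<q_{s,i}$, then $y_{s,i}(x)\le Q_i(z)$, so $\ell_{s,i}(x)\le x+\sum_{r\ne s}q_{r,i}<Q_i(z)$. If $x>q_{s,i}+d_i$, then $y_{s,i}(x)>Q_i(z)$, so
\[
\ell_{s,i}(x)\ge x+\sum_{r\ne s}\min\{b_{r,i},q_{r,i}\}=x+\sum_{r\ne s}q_{r,i}-d_i>Q_i(z).
\]
By Lemma~\ref{lem:water}(ii),
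\begin{equation}\label{eq:threshold}
\varphi_i(x)>\lambda\ \text{ for }0<x<q_{s,i},\qquad \varphi_i(x)<\lambda\ \text{ for }x>q_{s,i}+d_i .
\end{equation}
Call consumer $j$ \emph{underfunded} if $\hat b_j<q_{s,j}$, and consumer $i$ \emph{overfunded} if $\hat b_i>q_{s,i}+d_i$. The two cannot coexist, since by \eqref{eq:threshold} moving a small amount from $i$ to $j$ would be profitable.

(i) Suppose $j$ is underfunded. Since $\lambda\ge0$, spending more at $j$ is profitable, so the budget is exhausted. Then $\sum_i\hat b_i=C_s\ge\sum_i(q_{s,i}+d_i)$, so some consumer is overfunded, a contradiction.

(ii) Suppose $i$ is overfunded. If $Z<\bar C$, then $\lambda=0$ and spending less at $i$ is profitable. If $Z=\bar C$, affordability forces $\nrm{\bb^\star_s}=C_s\ge\nrm{\hat\bb}$, so some consumer is underfunded. Both cases are impossible.

(iii) For $0<x\le b^\star_{s,i}$ we have $y_{s,i}(x)\le Q_i(\bar C)$, so $\gamma_{r,i}(y_{s,i}(x))\le b^\star_{r,i}$. Every minimum in \eqref{eq:queue} therefore takes its largest possible value when $\bb_{-s}=\bb^\star_{-s}$. The claim follows because $f_i'$ is decreasing. \qed

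\subsection{Proof of Lemma~\ref{lem:tranches}}

\emph{Claim.} Let $0<c_1\le\dots\le c_j$ have sum $\Lambda$. Let $g\ge0$ be non-increasing and integrable on $(0,\Lambda)$, and put $H(y)=\int_0^yg$. Suppose that $H(c_1+\dots+c_k)\ge kw$ for all $k\le j$, with equality for $k=j$. Then $[0,\Lambda]$ can be cut into at most $2j-1$ intervals and dealt to $j$ owners so that owner $k$ receives total length $c_k$ and total integral $w$.

We use induction on $j$, the case $j=1$ being trivial. The integral of $g$ over the window $[x,x+c_1]$ is continuous in $x$. At $x=0$ it is at least $w$. At $x=\Lambda-c_1$ it is at most $(c_1/\Lambda)\,jw\le w$, because $g$ is non-increasing and $\Lambda\ge jc_1$. Choose $x$ where it equals $w$, and give this window to owner $1$.

Delete the window and close the gap. The resulting density on $(0,\Lambda-c_1)$ is non-negative and non-increasing, and its primitive is
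\[
\widetilde H(y)=H(y)\ \text{ for }y\le x,\qquad \widetilde H(y)=H(y+c_1)-w\ \text{ for }y\ge x .
\]
Let $y=c_2+\dots+c_k$. If $y\ge x$, then $\widetilde H(y)\ge(k-1)w$ by hypothesis. This case includes $k=j$, where equality holds. If $y<x$, then $\widetilde H(y)=H(y)\ge H(c_1+\dots+c_{k-1})\ge(k-1)w$. So the induction hypothesis applies to $c_2,\dots,c_j$ and gives at most $2j-3$ intervals. Reinserting the window adds one interval and splits at most one other. This proves the claim.

Now let $\{a,\dots,a+j\}$ be a maximal range on which $U$ is linear, with slope $w$. Then $A_{a+k}-A_a\ge U_{a+k}-U_a=kw$, with equality for $k=j$. By Lemma~\ref{lem:water}(i), $V$ is the integral of its right derivative $V'$, which is non-negative and non-increasing. Apply the claim with $c_k=C_{a+k}$ and $g(y)=V'(C_1+\dots+C_a+y)$. Concatenating the results over all such ranges covers $[0,\bar C]$ with at most $2m-1$ intervals. \qed

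\section{Appendix to Section~\ref{sec:info}}\label{app:info}

\subsection{Proof of Proposition~\ref{prop:report}}

Let $\mathbf D\le\mathbf D'$ be budget vectors that differ only for firm $s$. Let $\xx$ and $\xx'$ be their benchmarks, with firms keeping their original labels. Each is saturated for its own budgets, and feasible for them by Theorem~\ref{thm:main}(b) and \eqref{eq:feasible}. We first show that
\begin{equation}\label{eq:mono}
x_r\le x_s\ \Longrightarrow\ x'_r\ge x_r .
\end{equation}
Put $t=x_r$, $L=\{j:x_j<t\}$ and $L'=\{j:x'_j<t\}$. The set $L$ contains neither $r$ nor $s$, so $D(L)=D'(L)$. Then
\begin{align*}
x'(L')-t|L'|&=V(D'(L'))-t|L'|\ \ge\ V(D(L'))-t|L'|\ \ge\ x(L')-t|L'|\\
&\ge x(L)-t|L|\ =\ V(D'(L))-t|L|\ \ge\ x'(L)-t|L| .
\end{align*}
Now $L'$ is the smallest minimizer of $S\mapsto x'(S)-t|S|$. So $L$ is also a minimizer and $L'\subseteq L$. Hence $r\notin L'$, which is \eqref{eq:mono}.

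By Theorem~\ref{thm:main}(d), each rival of $s$ earns at least its benchmark under the reported budgets.

If $s$ under-reports, let $\mathbf D$ be the reported budgets and $\mathbf D'$ the true ones. The caps bound total utility by $V(D(\MM))=x(\MM)$. So $u_s\le x_s\le x'_s=u^\star_s$, by \eqref{eq:mono} with $r=s$.

If $s$ over-reports, let $\mathbf D$ be the true budgets and $\mathbf D'$ the reported ones. Put $S=\{r:x_r\le x_s\}$. Each rival $r\in S$ earns at least $x'_r\ge x_r$. By \eqref{eq:feasible}, the firms in $S$ earn at most $V(D(S))=x(S)$ in total. So $u_s\le x_s=u^\star_s$. \qed

\subsection{Proof of Theorem~\ref{thm:serial}}

(a) Here $\qq_s(z)=\QQ(z)/m$, and the schedule is affordable because $Z/m\le C_s$. Put $\rho=1-1/m$ and $\zeta_k=Z(1-\rho^k)$. Suppose $\bb\ge\qq(\zeta_{k-1})$, which is trivial for $k=1$. At $z=\zeta_k$, every firm has
\[
\nrm{\qq_s(\zeta_k)}+\nrm{\dd}\le\frac{\zeta_k}m+\rho\,(\zeta_k-\zeta_{k-1})=\frac Zm\le C_s .
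\]
By Lemma~\ref{lem:br}(i), its best response is at least $\qq_s(\zeta_k)$. By induction, every allocation chosen in round $k$ or later has this property.

Such an allocation falls short of $\bb^\star_s$ by at most $(Z-\zeta_k)/m\le Z\rho^k$ in total. By Lemma~\ref{lem:br}(ii), it exceeds $\bb^\star_s$ by at most $\rho(Z-\zeta_{k-1})=Z\rho^k$ in total. This proves the rate.

Lemma~\ref{lem:br} with $\dd=\mathbf 0$ shows that $\bb^\star$ is an NE, and convergence from every profile makes it unique. By anonymity $u_s(\bb^\star)=V(\bar C)/m=u^\star_s$. The proofs of Theorem~\ref{thm:main}(c) and (d) now apply unchanged.

(b) Strategy sets are compact and convex, and utilities are continuous and concave in a firm's own strategy. So an NE $\bb$ exists \cite[Theorem 1]{Ro}. The marginal utility of $s$ at $i$ is $F_i'(\sum_r\min\{b_{r,i},b_{s,i}\})$, which is continuous in $b_{s,i}$ (possibly infinite at $0$). It is at least $F_i'(B_i)$, with equality for a largest spender at $i$.

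Let $\mu=\max\{0,\max_iF_i'(B_i)\}$. If $\mu>0$, choose $j$ with $F_j'(B_j)=\mu$. Every firm has marginal utility at least $\mu$ at $j$, so every budget is exhausted. Suppose $B_i>0$ and $F_i'(B_i)<\mu$. Then a largest spender at $i$ gains by withdrawing a small amount, and moving it to $j$ if $\mu>0$. This is impossible, so Lemma~\ref{lem:water}(iv) gives $\bb(\MM)=\QQ(\bar C)$. \qed

\subsection{Proof of Theorem~\ref{thm:egal}}

We use two facts about a submodular function $v$ on $\MM$ with $v(\emptyset)=0$ \cite{Fu80,Fu05}. First, its base polytope $\{\xx:x(S)\le v(S)\ \forall S,\ x(\MM)=v(\MM)\}$ is the convex hull of the $m!$ vectors of marginal contributions, one for each ordering of $\MM$. Second, the point $\xx$ of least Euclidean norm in this polytope satisfies $x(S)=v(S)$ on each of its lower level sets.

\emph{Step 1: utilities.} The function $v_\bb(S)=F(\bb(S))$ is submodular, because each $F_i$ is concave. The utility vectors allowed by \eqref{eq:adm} at $\bb$ form a convex subset of its base polytope. This subset contains every vector of marginal contributions, obtained by serving the firms in the same order at all consumers. So it is the whole polytope, and $\uu(\bb)$ is its point of least norm. By the maximum theorem, $\uu(\bb)$ is continuous in $\bb$.

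For $t\in\mathbb R$, let $\Phi_t=\min_S[v_\bb(S)-t|S|]$. We have $v_\bb(S)-t|S|\ge\sum_{s\in S}(u_s-t)$, with equality on lower level sets. Hence $\Phi_t=\sum_s\min\{u_s-t,0\}$. The smallest minimizer is $\{s:u_s<t\}$ and the largest is $\{s:u_s\le t\}$.

Fix $s$ and $\bb_{-s}$. Let $I_t(\bb_s)$ and $O_t$ be the minima of $v_\bb(S)-t|S|$ over sets that contain $s$ and that omit $s$, respectively. Then $O_t$ does not depend on $\bb_s$, and the description of the minimizers shows that
\begin{equation}\label{eq:sign}
u_s(\bb)-t\quad\text{and}\quad I_t(\bb_s)-O_t\quad\text{have the same sign.}
\end{equation}

\emph{Step 2: best responses and existence.} The function $I_t$ is strictly concave, being a minimum of finitely many strictly concave functions. If two allocations give $s$ utility $t$, their midpoint gives more, by \eqref{eq:sign}. So the best response is unique, and therefore continuous in $\bb_{-s}$.

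Let $\sigma(\bb)$ be the utility vector sorted increasingly. Suppose $s$ raises its utility from $t_0$ to $t_1$. By \eqref{eq:sign}, $\Phi_t=\min\{I_t,O_t\}$ is unchanged for $t\le t_0$ and strictly increases for $t\in(t_0,t_1]$. Given two distinct sorted vectors, let $a$ be the smaller entry at the first position where they differ. Their functions $\Phi_t$ agree for $t\le a$, and just beyond $a$ the lexicographically smaller vector has the strictly smaller value. So every profitable deviation raises $\sigma$ lexicographically.

By compactness $\sigma$ has a lexicographic maximizer, and every such maximizer is an NE.

\emph{Step 3: every NE is saturated.} Let $\bb$ be an NE and $t$ one of its utility values. Put $L=\{s:u_s<t\}$, $S=\{s:u_s\le t\}$, $\mathbf X=\bb(S)$ and $\mu=\max\{0,\max_iF_i'(X_i)\}$. If $\mu>0$, fix $j$ with $F_j'(X_j)=\mu$. We prove, by induction over the utility values, that
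\begin{enumerate}
\item[(1)] if $\mu>0$, every firm in $S$ exhausts its budget;
\item[(2)] if $X_i>0$, then $F_i'(X_i)=\mu$.
\end{enumerate}
If $L\ne\emptyset$, both hold for $L$ with its own value $\mu_L$, and $\mu_L\ge\mu$ because $\bb(L)\le\mathbf X$.

Call the minimizers defining $\Phi_t$ \emph{tight}; they lie between $L$ and $S$. No firm $s\in S\setminus L$ has arbitrarily small deviations that strictly raise $v_\bb(T)$ for all tight $T\ni s$. Indeed, the sets that are not tight would stay above $\Phi_t=O_t$ by continuity, so the deviation would be profitable by \eqref{eq:sign}.

For (1), let $\mu>0$. Firms in $L$ exhaust their budgets, since $\mu_L>0$. A firm in $S\setminus L$ with spare budget could add a small $\delta>0$ at $j$. By concavity this raises every tight set containing it by at least $F_j(X_j+\delta)-F_j(X_j)>0$, which is impossible.

For (2), suppose $X_i>0$ and $F_i'(X_i)<\mu$. Let $J=\{s\in S:b_{s,i}>0\}$. If $J\subseteq L$, then $F_i'(X_i)=\mu_L\ge\mu$; so $J\not\subseteq L$. For tight sets $T$ and $T'$, minimality forces equality in the submodular inequality, and hence in its term for each consumer:
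\[
F_i(b_i(T))+F_i(b_i(T'))=F_i(b_i(T\cup T'))+F_i(b_i(T\cap T')).
\]
By strict concavity, $b_i(T\setminus T')=0$ or $b_i(T'\setminus T)=0$. So the sets $T\cap J$ with $T$ tight form a chain, which includes $L\cap J\ne J$. Pick $s\in J$ outside the largest member of the chain other than $J$. Then $s\notin L$, and every tight $T\ni s$ contains $J$, so $b_i(T)=X_i$.

Let $s$ withdraw $\delta$ from $i$ and, if $\mu>0$, place it at $j$. Each tight $T\ni s$ changes by $F_i(X_i-\delta)-F_i(X_i)$ at $i$. If $\mu>0$, it also gains at least $F_j(X_j+\delta)-F_j(X_j)$ at $j$. Since $F_i'(X_i)<\mu$, the net change is positive for small $\delta$, which is impossible. This proves (2).

Lemma~\ref{lem:water}(iv) now gives $u(S)=F(\mathbf X)=V(C(S))$. So $\uu(\bb)$ is saturated, and it is feasible by \eqref{eq:feasible}. The benchmark has both properties by Theorem~\ref{thm:main}(b). Proposition~\ref{prop:criterion} gives $\uu(\bb)=\uu^\star$, and Theorem~\ref{thm:main}(c) gives $\mathrm{PoA}=1$. Together with Step 2, this shows that the NE are exactly the lexicographic maximizers of $\sigma$.

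\emph{Step 4: convergence.} Let $R$ be the continuous map given by one full cycle of best responses, and let $\Omega$ be the set of limit points of an orbit of $R$. Then $\Omega$ is non-empty and compact, and $R(\Omega)=\Omega$. Choose $\mathbf c\in\Omega$ that minimizes $\sigma$ lexicographically, and write $\mathbf c=R(\mathbf c')$ with $\mathbf c'\in\Omega$.

Best responses are unique, so any change of allocation during the cycle from $\mathbf c'$ is strictly profitable. It would give $\sigma(\mathbf c')<\sigma(\mathbf c)$, contrary to the choice of $\mathbf c$. So no firm moves, and $\mathbf c=\mathbf c'$ is an NE. Thus the minimum of $\sigma$ on $\Omega$ is its global maximum, and every point of $\Omega$ is an NE. By continuity of best responses, profiles in the middle of a cycle have the same limit points. By continuity of $\uu$, utilities converge to $\uu^\star$. \qed

\end{document}
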